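# Sharp lower bounds for deterministic continuous reformulations of black-box mixed-integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a solver for continuous problems can help to find a stationary point of a bound constrained black-box mixed-integer problem. A deterministic method may submit smooth subproblems on convex bodies of any dimension. Each is solved exactly, to an arbitrary first order stationary point, at the price of a single evaluation of its objective. The output must be $\varepsilon$-stationary in the continuous variables and an exact local minimizer in the integer ones. We determine the worst-case cost, up to constant factors, in three cases. Let $\tau$ be the treedepth of the grid of integer points, which is at least of order $2^m/\sqrt m$ for $m$ integer variables. The cost is of order $\tau$ without continuous variables. It is of order $\tau\varepsilon^{-2}$ with sufficiently many continuous variables and a first order oracle. It is of order $\varepsilon^{-1/2}$ with two continuous variables and any fixed integer box, even a single binary variable. In each case a direct method attains the same order without any solver.

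**Keywords** Derivative-free optimization · Mixed-integer nonlinear programming · Exact penalty functions · Evaluation complexity

## 1 Introduction

The subject of this paper is the problem

$$\min f(x,z),\qquad x\in X=[-1,1]^d,\qquad z\in Z=\{z\in\mathbb Z^m: l\le z\le u\},\tag{1}$$

where $m\ge1$, the bounds $l_i<u_i$ are integers, and $f$ is a black box with Lipschitz gradient in $x$.

Liuzzi, Lucidi and Rinaldi [15] call a feasible point stationary if it satisfies the first order conditions in $x$ and no unit change of one integer variable improves it. Their algorithms, like those of [2, 17], search directly among the integer points. An older approach turns (1) into a continuous problem, for instance by an exact penalty [18, 20]. Exact penalties preserve global minimizers, whereas a local solver usually promises only first order stationarity. This raises a question. Is there an inexpensive reformulation *all* of whose stationary points lead, after rounding and some further work, to stationary points of (1)?

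Much is known about direct methods for the two parts of the problem taken separately. Deterministic local search on a graph is governed by separators [1, 16]. Smooth problems need order $\varepsilon^{-2}$ evaluations in high dimension [7] and order $\varepsilon^{-1/2}$ on a square [4, 13, 21]. These bounds do not answer our question, because a continuous solver makes smooth problems trivial.

The closest results concern total search problems. Computing approximate first order stationary points on a box belongs to the class PPAD [11], and discrete local search has no efficient black-box reduction to that class [6, 12]. Such separations are applied to unconstrained optimization in [13], and a related hardness result for second order points is proved in [14]. They indicate that reformulations cannot be very cheap when there are many integer variables. They do not determine how much a reformulation can save, nor what happens with a single binary variable.

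We show that, in the three cases below, a deterministic reformulation saves at most a constant factor in the worst case. Here $K=|Z|$, $\tau$ is the treedepth of the grid $Z$, and $\varepsilon$ is below an absolute constant. All implied constants are absolute.

| Continuous variables | Lower bound, with solver | Upper bound, without solver |
|---|---|---|
| $d=0$ | $(\tau-1)/2$ | $O(\tau)$ values |
| $d\ge C\varepsilon^{-4}\log K$ | $\Omega(\tau\varepsilon^{-2})$ | $O(\tau\varepsilon^{-2})$ values and gradients, or $O((\tau+d)\varepsilon^{-2})$ values |
| $d=2$ | $\Omega(\varepsilon^{-1/2})$ | $O(K\varepsilon^{-1/2})$ values |

The second line is the main result: the discrete and continuous costs multiply, and the solver removes neither factor. It is sharp for derivative-free methods when $d=O(\tau)$. Without integer variables the cost in our model is $1$, so a single binary variable restores the entire cost of the continuous problem.

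The proofs use a parity count. It adapts the Nullstellensatz method for separating search problems [3] and its application to pebbling [5]. The additional ingredients are a fixed point lemma with no dependence on the dimension of the subproblem, an exchange lemma that yields the treedepth, and two smooth constructions in which a change of $z$ eliminates every unwanted critical point.

Section 2 defines the model. Section 3 proves the lower bounds, and Sect. 4 gives the matching algorithms. Section 5 contains concluding remarks.

## 2 Definitions and notations

Norms are Euclidean unless marked otherwise. We write $P_Y$ for the projection onto a convex set $Y$, $N_Y(y)$ for its normal cone, and $\nabla f$ for the gradient in $x$. The letters $c,C,\varepsilon_0$ denote positive absolute constants.

We regard $Z$ as a graph in which $z,z'$ are neighbors if $\|z-z'\|=1$. Neighbors have opposite signs $\zeta(z)=(-1)^{z_1+\dots+z_m}$.

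Fix $z^0\in Z$. The class $\mathcal F$ consists of the functions $f$ such that every $\nabla f(\cdot,z)$ is 1-Lipschitz on $X$ and $f(0,z^0)-\min f\le1$.

**Definition 1** (Approximate stationary point) A point $(x,z)\in X\times Z$ is $\varepsilon$-stationary if

$$\|x-P_X(x-\nabla f(x,z))\|\le\varepsilon,\tag{2}$$

$$f(x,z)\le f(x,z')\quad\text{for every neighbor } z' \text{ of } z.\tag{3}$$

For $\varepsilon=0$ this is Definition 3 of [15]. Our lower bounds therefore also cover the strong stationary points of that paper.

**Definition 2** (Reformulation method) A reformulation method is a deterministic algorithm with free internal computation and two instructions.

*Evaluate* returns $f(x,z)$ and $\nabla f(x,z)$ at a feasible point, at cost 1.

*Solve* takes a compact convex set $Y\subset\mathbb R^n$ with nonempty interior, where $n$ is arbitrary. It also takes a rule assigning a map $F_f$ to every $f\in\mathcal F$ consistent with the previous answers. For each $y\in Y$, some deterministic procedure must compute $F_f(y)$ with at most $q$ evaluations of $f$. There are three variants.

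- (a) If the $F_f$ are continuous maps of $Y$ into itself, it returns a fixed point, at cost $q$.
- (b) If the $F_f$ are real-valued and continuously differentiable near $Y$, it returns $y\in Y$ with $0\in\nabla F_f(y)+N_Y(y)$, at cost $q$.
- (c) If the $F_f$ are real-valued and Lipschitz near $Y$, it returns $y\in Y$ with $0\in\partial F_f(y)+N_Y(y)$, at cost $(n+1)q$. Here $\partial$ is the Clarke subdifferential [9].

For every $f\in\mathcal F$ and all valid answers of Solve, the method must stop and return an $\varepsilon$-stationary point.

The definition allows interpolation between integer points, auxiliary variables, adaptive sequences of penalty problems, rounding, and a final local search. The iterations of the solver are not charged.

Let $R$ be the least worst-case cost of a reformulation method for given $d,Z,\varepsilon$. Let $D_1$ be the least cost without Solve, and $D_0$ the least cost without Solve and without gradients. Then $R\le D_1\le D_0$.

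The *treedepth* of a one-vertex graph is 1. For a larger connected graph, $\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v)$. For a disconnected graph it is the maximum over the components. We put $\tau=\operatorname{td}(Z)\ge2$ and use the following standard facts [19].

- Treedepth does not increase on passing to a subgraph, and deleting a vertex lowers it by at most one.
- A path on $K$ vertices has treedepth $\lceil\log_2(K+1)\rceil$.
- There is an *elimination tree*: a rooted tree on $Z$ with $\tau$ levels in which, of any two neighbors in the grid, one is an ancestor of the other.

Treedepth exceeds treewidth, and the $m$-cube has treewidth of order $2^m/\sqrt m$ [8]. Hence

$$\tau\ge c\,2^m/\sqrt m.\tag{4}$$

## 3 Lower bounds for reformulation methods

We first reduce lower bounds on $R$ to a combinatorial property. We then verify that property for three families of objective functions.

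### 3.1 A parity principle

Let $\mathcal P$ be a collection of partitions of a finite set $\mathcal C$. A family of maps $(F_\omega)_{\omega\in\mathcal C}$ is *$\mathcal P$-local* on $Y$ if, for each $y\in Y$, the map $\omega\mapsto F_\omega(y)$ is constant on each block of some partition in $\mathcal P$. We call a set odd if its cardinality is odd.

**Lemma 3** *Let $\mathcal C$ be odd, let $Y$ be as in Definition 2, and let $(F_\omega)$ be $\mathcal P$-local. In variants (a) and (b), some point is a valid answer for all $\omega$ in an odd block of a partition in $\mathcal P$. In variant (c), some point is a valid answer for all $\omega$ in an odd intersection of $n+1$ such blocks.*

*Proof* Variant (a). Composing with $P_Y$ extends the maps to a simplex containing $Y$ without changing their fixed points. So assume that $Y$ is a simplex, with barycentric coordinates $\lambda_i$. For $\pi\in\mathcal P$, let $Y_\pi$ be the set of $y$ at which $F_\omega(y)$ is constant on each block of $\pi$. These finitely many closed sets cover $Y$.

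Fix $r>0$. There is $r'\in(0,r)$ such that every $v\in Y$ has a point $v'$, within distance $r$, that belongs to all the sets $Y_\pi$ meeting the ball $B(v,r')$. Otherwise, take counterexamples $v_k$ for $r'=1/k$ and a convergent subsequence. Its limit is an admissible $v_k'$ for large $k$, a contradiction.

Triangulate $Y$ with mesh less than $r'$. For each $\omega$, label a vertex $v$ by the least $i$ such that

$$\lambda_i(v)>0,\qquad \lambda_i(F_\omega(v'))\le\lambda_i(v).$$

Such an $i$ exists because barycentric coordinates sum to one. By Sperner's lemma, each $\omega$ has an odd number of completely labeled cells. Since $\mathcal C$ is odd, some cell is completely labeled for an odd number of $\omega$.

Choose $Y_\pi$ meeting this cell. It contains $v'$ for every vertex $v$ of the cell, so the labels of the cell are constant on each block of $\pi$. The cell is therefore completely labeled throughout some odd block.

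Let $r\to0$ along a sequence for which this block is fixed and the cells converge to a point $y$. For $\omega$ in the block we obtain $\lambda_i(F_\omega(y))\le\lambda_i(y)$ for all $i$. Hence $F_\omega(y)=y$.

Variant (b). Define $Y_\pi$ in the same way. The union $O$ of their interiors is dense in $Y$. The gradients are constant on each block of $\pi$ at points of the interior of $Y_\pi$, and hence of its closure. Thus the maps $y\mapsto P_Y(y-\nabla F_\omega(y))$ are $\mathcal P$-local, and variant (a) applies.

Variant (c). By Rademacher's theorem, the points of $O$ at which all $F_\omega$ are differentiable are dense in $Y$. Triangulate $\mathbb R^n$ with mesh $1/k$. For each vertex $v$ of a cell meeting $Y$, choose such a point $v'$ within distance $2/k$. Let $V^k_\omega$ interpolate the vectors $\nabla F_\omega(v')$ linearly.

The maps $y\mapsto P_Y(y-V_\omega^k(y))$ are local for the common refinements of $n+1$ partitions. Variant (a) gives $y_k$ with $-V^k_\omega(y_k)\in N_Y(y_k)$ on an odd intersection of $n+1$ blocks. Pass to a subsequence on which this set is fixed and $y_k$ converges. The limit is a valid answer, since $\partial F_\omega$ is locally bounded and convex-valued, and both $\partial F_\omega$ and $N_Y$ have closed graphs. □

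A *test system* consists of a finite nonempty set $\Gamma$ of *generators*, a collection of subsets called *tests*, and a partition of $\Gamma$ into *targets*. It is *$\rho$-robust* if, for every family of fewer than $\rho$ tests, the generators outside their union, if there are any, belong to at least two targets.

Let $\Omega$ be the set of nonempty subsets of $\Gamma$, which is odd. A *cylinder of width $k$* is a subset of $\Omega$ obtained by prescribing, for at most $k$ tests, whether $\omega$ meets or misses each of them.

**Definition 4** (Encoding) A family $(f_\omega)_{\omega\in\Omega}$ in $\mathcal F$ is a $\kappa$-encoding if the following hold.

- (E1) For each feasible point, $\Omega$ has a partition into cylinders of width $\kappa$ on each of which the answer of Evaluate is constant.
- (E2) A target can be assigned to each feasible point, independently of $\omega$, so that $\omega$ meets the target of every $\varepsilon$-stationary point of $f_\omega$.

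**Lemma 5** *In a $\rho$-robust system, let $\mathcal C$ be a cylinder of width less than $\rho$ whose members all meet the same target $T$. Then $|\mathcal C|$ is even.*

*Proof* For a family $\mathcal U$ of subsets of $\Gamma$, let $\nu(\mathcal U)$ count the $\omega\in\Omega$ missing all of them. If $a$ generators lie outside their union, then $\nu(\mathcal U)=2^a-1$. This number is odd exactly when $a>0$.

Suppose that $\mathcal C$ prescribes missing the tests in $\mathcal U_0$ and meeting those in $\mathcal U_1$. Adding the requirement of meeting $T$ does not change $\mathcal C$. By inclusion and exclusion,

$$|\mathcal C|=\sum_{\mathcal V\subseteq\mathcal U_1}(-1)^{|\mathcal V|}\big[\nu(\mathcal U_0\cup\mathcal V)-\nu(\mathcal U_0\cup\mathcal V\cup\{T\})\big].$$

Robustness makes every bracket even. □

**Proposition 6** *If a $\rho$-robust system has a $\kappa$-encoding, then $R\ge\rho/\kappa$.*

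*Proof* We answer the instructions of a method while maintaining an odd cylinder $\mathcal C$. All answers so far will be valid for every $f_\omega$ with $\omega\in\mathcal C$, and the width of $\mathcal C$ will be at most $\kappa$ times the cost so far. Initially $\mathcal C=\Omega$.

For Evaluate, intersect $\mathcal C$ with the partition in (E1) and keep an odd part.

For Solve, apply (E1) successively to the evaluations that compute $F_{f_\omega}(y)$. This shows that $(F_{f_\omega})_{\omega\in\mathcal C}$ is local for the partitions of $\mathcal C$ into its intersections with cylinders of width $\kappa q$. Lemma 3 supplies the answer and the next cylinder.

The cylinders are nested, finite and nonempty. The run is thus a valid run on some $f_\omega$, and it stops. Its output is $\varepsilon$-stationary for all members of the last cylinder. By (E2) and Lemma 5, the width has reached $\rho$. □

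### 3.2 The integer variables

Put $h=\tau-1$. A *chain* $\gamma$ is a sequence of connected sets

$$Z=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_h=\{e(\gamma)\},\qquad \operatorname{td}(Z_i)\ge\tau-i.$$

Chains exist, since equal consecutive sets are allowed. The level of $z$ is $\ell(z)=\max\{i:z\in Z_i\}$. If $\ell(z)=\ell<h$, set

$$\varphi_\gamma(z)=-K\ell+\operatorname{dist}_{Z_\ell}(z,Z_{\ell+1}),$$

where the distance is taken in the subgraph induced by $Z_\ell$. Set also $\varphi_\gamma(e(\gamma))=-Kh$.

All distances are less than $K$, so a higher level means a strictly smaller value. Every $z\ne e(\gamma)$ has a neighbor with a smaller value, namely the next vertex on a shortest path to $Z_{\ell+1}$.

**Lemma 7** *Let $\gamma$ be a chain and let $U\subset Z$ have fewer than $\tau-1$ elements. There is a chain $\gamma'$ such that $\varphi_{\gamma'}\ge\varphi_\gamma$ on $U$ and $e(\gamma')\notin U\cup\{e(\gamma)\}$.*

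*Proof* Let $U'=U\cup\{e(\gamma)\}$ and

$$S(j)=j-|\{z\in U':\ell(z)<j\}|,\qquad j=0,\dots,h+1.$$

We have $S(h+1)=\tau-|U'|>0=S(0)$. Thus the last minimizer $j$ of $S$ satisfies $j\le h$. For $j\le k\le h$, the inequality $S(k+1)>S(j)$ says that at most $k-j$ points of $U'$ have their level in $[j,k]$.

List the points of $U'$ of level at least $j$ as $z_1,\dots,z_s$, in order of nondecreasing level. The preceding bound gives

$$j+i\le\ell(z_i)\le h,\qquad i=1,\dots,s.\tag{5}$$

The list contains $e(\gamma)$, so $j<h$.

Keep $Z'_i=Z_i$ for $i\le j$. For $i=1,\dots,s$, let $Z'_{j+i}$ be a component of $Z'_{j+i-1}\setminus\{z_i\}$ of largest treedepth. Each step loses at most one unit of treedepth, so these sets are nonempty by (5). Repeat the last set up to index $h$, and replace $Z'_h$ by one of its vertices. This defines a chain $\gamma'$.

Points of level less than $j$ keep their level and value. Each $z_i$ has new level at most $j+i-1<\ell(z_i)$, so its value increases. No point of $U'$ has new level $h$. □

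**Theorem 8** *For all $d\ge0$ and $\varepsilon\ge0$, we have $R\ge(\tau-1)/2$.*

*Proof* Take the chains as generators, the sets $\{\gamma:\varphi_\gamma(z)\le s\}$ as tests, and the sets $\{\gamma:e(\gamma)=z\}$ as targets. Lemma 7 shows that this system is $(\tau-1)$-robust. Define

$$f_\omega(x,z)=\frac1{K\tau}\min_{\gamma\in\omega}\varphi_\gamma(z).$$

This function belongs to $\mathcal F$, and two tests specify its value at $z$. If $z$ satisfies (3) and $\gamma$ attains the minimum, then $z=e(\gamma)$. We have a 2-encoding, and Proposition 6 applies. □

### 3.3 Many continuous variables

We now place $N$ discrete searches in succession, so that the outcome of each reveals the next continuous step.

Let $W$ be the tree of words of length at most $N$ over the alphabet $Z$. The children of a word $u$ are the words $uz$. A generator is a sequence of chains $(\gamma_1,\dots,\gamma_N)$, and its *word* is $e(\gamma_1)\cdots e(\gamma_N)$. A target consists of the generators with a given word.

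For $|u|<N$, $z\in Z$ and $s\in\mathbb Z$, the test $T(u,z,s)$ consists of the generators whose word begins with $u$ and for which $\varphi_{\gamma_{|u|+1}}(z)\le s$.

**Lemma 9** *This system is $N(\tau-1)$-robust.*

*Proof* Take a generator, with word $w$, outside a family of fewer than $N(\tau-1)$ tests. Assign an index and a vertex to each test $T(u,z,s)$ of the family. If $u$ is a prefix of $w$, assign $|u|+1$ and $z$. Otherwise, assign the first position $i$ at which $u$ and $w$ differ, and the letter $u_i$.

Some index $i$ receives fewer than $\tau-1$ tests. Let $U$ be the set of their vertices, and replace $\gamma_i$ as in Lemma 7. The new generator has a different word, and we check that it avoids all the tests.

Tests of smaller index are unaffected. Tests of larger index require the old $i$th letter. Tests of index $i$ are avoided either because $\varphi_{\gamma_i'}\ge\varphi_{\gamma_i}$ on $U$ or because $e(\gamma_i')\notin U$. □

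Fix $\omega\in\Omega$. Call a word *active* if it is a prefix of the word of some member of $\omega$. The empty word is active, and the test $T(u,z,-Kh)$ decides whether $uz$ is active.

For an active $u$ with $|u|<N$, let $\Phi_u(z)$ be the least $s$ such that $\omega$ meets $T(u,z,s)$. As in Theorem 8,

$$\text{if no neighbor of } z \text{ has a smaller value of } \Phi_u,\text{ then } uz \text{ is active.}\tag{6}$$

**A function on a simplex.** We use vectors $y=(p,\mu)$, with a coordinate $p_v$ for every nonempty word and a coordinate $\mu_u$ for every word. Let $y^u$ have $\mu_u=1$, have $p_v=1$ for the nonempty prefixes $v$ of $u$, and have all other coordinates zero. Put

$$M=\operatorname{conv}\{y^u:u\in W\}.$$

On $M$, the vector $\mu$ is a probability distribution on $W$, and $p_v$ is the mass of the subtree rooted at $v$. In particular, $\sum_vp_v\le N$. For adjacent words $u,u'$, we call $y^{u'}-y^u$ the *transfer* from $u$ to $u'$. It has three nonzero entries, each $\pm1$, and it is a feasible direction when $\mu_u>0$.

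Fix a smooth function $\sigma$ that equals 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. We also need smooth functions $H_{+1},H_{-1}$ that equal $t$ for $t\le1/2$ and $-t$ for $t\ge3/4$. They must satisfy, for some $\theta\in(0,1)$,

$$|H_\zeta'(t)|\le\theta\quad\Longrightarrow\quad H_\zeta(t)>\max\{H_{-\zeta}(t),-t\}+\theta.\tag{7}$$

To obtain them, take $H$ with the prescribed linear pieces and a single critical point $t^*$, a nondegenerate maximum. Put $H_\zeta(t)=H(t)+\zeta a(t-t^*)\chi(t)$. Here $\chi$ is a smooth bump supported in $(1/2,3/4)$ and equal to 1 near $t^*$, and $a>0$ is small. The only critical point of $H_\zeta$ is near $t^*$ and has $\zeta(t-t^*)>0$. There $H_\zeta$ exceeds both $H_{-\zeta}$ and $0$, so compactness gives (7).

Let $B_v^z(t)=H_{\zeta(z)}(t)$ if $v$ is active, and $B_v^z(t)=t$ otherwise. Define

$$Q(y)=\sum_vp_v(1-p_v)+\frac12\sum_u\mu_u^2,$$

$$I(y,z)=\sum_vB^z_v(p_v)-\sum_{u:\ uz\text{ active}}\sigma(\mu_u+\mu_{uz})\big(p_{uz}+H_{\zeta(z)}(p_{uz})\big),$$

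$$J(y,z)=\sum_{u\text{ active},\ |u|<N}\sigma(\mu_u)\Phi_u(z),\qquad g=Q+\delta I+\delta'J.$$

For fixed $z$, each coordinate occurs in at most two terms of $I$, and each term involves at most three coordinates. On $M$, each term is also bounded by a constant times its coordinate $p_v$. Hence there is an absolute constant $C_0$ such that, on $M$, we have $|I|\le C_0N$ and the derivative of $I$ along any transfer is at most $C_0$ in absolute value.

Set $\delta=1/(20C_0+20)$. Choose $\delta'>0$, independently of $\omega$, so small that on $M$ the function $\delta'J$, its transfer derivatives and its Hessian have norm at most $\theta\delta/2$. Then, for an absolute constant $\Lambda\ge1$,

$$\|\nabla_y^2g\|\le\Lambda\quad\text{and}\quad g\ge-N\quad\text{on } M,\qquad g(y^\emptyset,z)\le1.\tag{8}$$

**Lemma 10** *Let $y\in M$ and $z\in Z$. Suppose that $g(\cdot,z)$ has derivative at least $-\theta\delta/2$ along every feasible transfer at $y$, and that $g(y,z)\le g(y,z')$ for all neighbors $z'$ of $z$. Then $y=y^v$ for an active word $v$ of length $N$.*

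*Proof* Put $g_0=Q+\delta I$. Its feasible transfer derivatives are at least $-\theta\delta$, and $g_0(y,z)\le g_0(y,z')+\theta\delta$ for all neighbors $z'$.

Let $S$ be the smallest subtree of $W$ containing the support of $\mu$. Suppose that $u$ has degree one in $S$, with neighbor $u'$. Then $\mu_u>0$. The coordinate $p$ of this edge is $\mu_u$ if $u$ is the child, and $1-\mu_u$ if $u$ is the parent. In both cases, the derivative of $Q$ along the transfer from $u$ to $u'$ is

$$-(1-\mu_u-\mu_{u'})\le0.\tag{9}$$

It follows that $\mu_u+\mu_{u'}\ge1-(C_0+\theta)\delta\ge19/20$.

Next we describe $I$ near the tree. Give the edge from a word to its child $v$ a *profile*. It is $t$ if $v$ is inactive, $-t$ if $v$ is active and ends with the letter $z$, and $H_{\zeta(z)}(t)$ otherwise.

Suppose that $\mu$ is supported on one edge, or on a star whose center has mass greater than $3/4$. On the edges of that set the cutoff $\sigma$ equals 1. On all other edges $p_v\in\{0,1\}$, and so $p_v+H_{\pm1}(p_v)=0$. Thus $I$ is the sum of the profiles of the edges of that set, evaluated at their coordinates $p_v$, plus a constant independent of $z$.

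Call an edge at a word $w$ an *exit* if it leads to the parent and $w$ is inactive, or if it leads to $wz$ and $wz$ is active. Every word has at most one exit. Within distance $1/4$ of $w$, moving away from $w$ decreases the profile at rate 1 on an exit, and increases it at rate 1 on every other edge.

*Case 1: $S$ has at least two edges.* Each pendant edge carries mass at least $19/20$, so any two of them share a vertex. Therefore $S$ is a star, and its center $w$ has mass at least $9/10$. One of its edges is not an exit of $w$. By (9), the transfer toward $w$ along that edge has $g_0$-derivative at most $-\delta$. This is a contradiction.

*Case 2: $S$ is one edge.* Both transfers are feasible, and $Q=1/2$ along the edge. The profile therefore has slope at most $\theta$ in absolute value, so it is $H_{\zeta(z)}$. For a neighbor $z'$, the profile of the same edge is $H_{-\zeta(z)}$ or $-t$. By (7), $g_0(y,z)>g_0(y,z')+\theta\delta$, again a contradiction.

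*Case 3: $S=\{v\}$.* An exit would give a feasible transfer with derivative $-\delta$. Hence there is no exit, and $v$ is active. If $|v|<N$, then $vz$ is inactive. By (6), some neighbor $z'$ satisfies

$$g(y^v,z)-g(y^v,z')=\delta'\big(\Phi_v(z)-\Phi_v(z')\big)>0.$$

This is excluded, so $|v|=N$. □

**Theorem 11** *If $0<\varepsilon\le\varepsilon_0$ and $d\ge C\varepsilon^{-4}\log K$, then $R\ge c\,\tau\varepsilon^{-2}$.*

*Proof* Set $\beta=\theta\delta/(24\Lambda)$. Let $N$ be the largest integer for which $r=2\sqrt N$ satisfies $r\varepsilon\le\beta/2$. Then $N$ is of order $\varepsilon^{-2}$. We carry $g$ over to the box by a random projection and an envelope of Moreau type.

*The projection.* There is a matrix $A$ with $d$ rows and unit columns such that

$$\|A^TAy-y\|_\infty\le\beta\qquad\text{for all } y\in M.\tag{10}$$

Indeed, choose independent entries $\pm d^{-1/2}$. Conditionally on the $i$th column, the $i$th entry of $A^TAy^u-y^u$ is a sum of at most $(N+1)d$ independent signs divided by $d$. By Hoeffding's inequality, its absolute value exceeds $\beta$ with probability at most $2\exp(-\beta^2d/(2N+2))$. There are at most $8K^{2N}$ pairs $(u,i)$. For $d\ge CN^2\log K$, some choice therefore works at all vertices, and hence on $M$.

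Since $\|y\|^2\le\|y\|_1\le N+1$ on $M$, (10) gives $\|Ay\|\le r$.

*The objective.* Define

$$\Psi(x,y,z)=g(y,z)+\Lambda\big(\|y\|^2-\|Ay\|^2\big)+2\Lambda\|rx-Ay\|^2,$$

$$f_\omega(x,z)=\frac1{4\Lambda r^2}\min_{y\in M}\Psi(x,y,z).$$

The Hessian of $\Psi$ in $y$ is at least $\Lambda\,\mathrm{Id}+2\Lambda A^TA$. The minimizer $y$ is thus unique, and Danskin's theorem gives

$$\nabla f_\omega(x,z)=x-Ay/r.\tag{11}$$

Let $y,y'$ be the minimizers for $x,x'$, and put $b=A(y-y')/r$. Adding their variational inequalities gives $\|b\|^2\le2b^T(x-x')$. This is equivalent to $\|x-x'-b\|\le\|x-x'\|$, so the gradient is 1-Lipschitz.

By (8) and (10), we have $f_\omega(0,z)\le3/16$ and $f_\omega\ge-3/16$. Hence $f_\omega\in\mathcal F$.

*Property (E1).* Fix $(x,z)$ and let $y$ be the minimizer for $\omega$. The value and gradient of $g(\cdot,z)$ at $y$ depend on $\omega$ only through the following data.

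- The activity of the words with $p_v>1/2$. They form a path from the root, on which the active words come first. Two tests specify these data.
- The activity of $uz$ whenever $\mu_u+\mu_{uz}>1/2$. The edges $\{u,uz\}$ form disjoint paths, and any two of mass greater than $1/2$ intersect. Two tests suffice.
- The activity of the word $u$ with $\mu_u>1/2$, if there is one, and $\Phi_u(z)$ when it is defined. Again two tests suffice.

These data define a cylinder of width 6 containing $\omega$. For every member of this cylinder, $y$ satisfies the optimality conditions of the strongly convex problem. All its members therefore have the same minimizer, the same answer to Evaluate, and the same associated cylinder. This gives (E1) with $\kappa=6$.

*Property (E2).* Let $(x,z)$ be $\varepsilon$-stationary, with minimizer $y$. Since $Ay/r\in X$, relations (2) and (11) give $\|rx-Ay\|\le\beta/2$. By optimality of $y$ and (10), every feasible transfer derivative of $g$ is at least

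$$-3\big(2\Lambda\beta+4\Lambda\cdot\beta/2\big)=-\theta\delta/2.$$

Moreover, (3) gives $\Psi(x,y,z)\le\Psi(x,y,z')$, and so $g(y,z)\le g(y,z')$, for all neighbors $z'$. Lemma 10 shows that $y=y^v$, where $v$ is active and $|v|=N$. Finally, $\|rA^Tx-y^v\|_\infty\le3\beta/2<1/2$, so $x$ determines $v$.

Lemma 9 and Proposition 6 now give $R\ge N(\tau-1)/6$. □

### 3.4 Two continuous variables

Here the generators are the lattice paths that start at $(1,1)$ and take $N$ steps, each to the right or upward. A test consists of the paths through a given node. A target consists of the paths with a given endpoint. The next lemma is Cook's argument for pyramids [10].

**Lemma 12** *This system is $N$-robust.*

*Proof* Take a path that avoids a set of fewer than $N$ nodes. From each of its $N$ nonfinal nodes, draw a straight branch to the last diagonal, in the direction that the path did not take. Apart from their initial nodes, the branches are disjoint from the path and from each other. One of them avoids the given set and yields a path with a different endpoint. □

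Let $n=N+2$ and $\eta=1/(10n)$. A node of $\{0,\dots,n\}^2$ is *active* if it lies on a path of $\omega$ or is one of $(0,0),(1,0)$. Give $(i,j)$ the height $-5\eta(i+j)$ if it is active, and $5\eta(i+j)$ otherwise.

In row $j$, place a knot with this height at each abscissa $4i$. If $(i,j)$ is inactive and $(i+1,j)$ is active, insert a further knot of height 6 at $4i+2$, called a *peak*. The peaks are the only interior local maxima of the sequence of knots.

Call a node a *row pit* if its knot is lower than the adjacent knots. Define peaks and pits in the columns in the same way. Inspection of the heights gives the following.

- For $i\ge1$, the node $(i,j)$ is a row pit exactly when it is active and $(i+1,j)$ is not. The node $(0,j)$ is a row pit exactly when $j\ge1$.
- For $j\ge1$, the node $(i,j)$ is a column pit exactly when it is active and $(i,j+1)$ is not. The node $(i,0)$ is a column pit exactly when $i\ne1$.

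Consequently, *a node that is both a row pit and a column pit is the endpoint of a path of $\omega$*. Row 0 and column 0 have no peaks.

Raise each row pit by $\eta$ in its row, and each column pit by $\eta$ in its column. Consecutive heights keep their order and differ by at least $4\eta$ and at most 7.

Let $E$ be the set of abscissas of the pits and peaks of row $j$. Interpolate the knots of this row by a function $a_{4j}$ that is monotone between consecutive knots $t_0<t_1$, with

$$|a_{4j}'(t)|=\min\{\eta,\operatorname{dist}(t,E)\}+\alpha(t-t_0)(t_1-t).\tag{12}$$

The two heights determine $\alpha\in[0,6]$. The derivative is continuous at the knots and has an absolute Lipschitz constant.

For the other integers $k\in[0,4n]$, put $a_k(t)=7+\eta t$ if $k$ is odd, and $a_k(t)=3+\eta t$ if $k\equiv2\pmod4$. Then $|a_{k+1}-a_k|\ge1$ on $[0,4n]$. With $S(t)=3t^2-2t^3$, define on $[0,4n]^2$

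$$G_{+1}(\xi)=a_k(\xi_1)+S(\xi_2-k)\big(a_{k+1}(\xi_1)-a_k(\xi_1)\big),\qquad k\le\xi_2\le k+1.$$

Define $G_{-1}$ from the columns in the same way, with the coordinates exchanged. Both functions and their gradients are $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$. Their values lie in $[-1,8]$. Hence $\mathcal F$ contains

$$f_\omega(x,z)=\frac{G_{\zeta(z)}(\xi)}{4\Lambda n^2},\qquad \xi_i=2n(x_i+1).$$

**Proposition 13** *If $400\Lambda^3n^2\varepsilon\le1$, these functions form a 3-encoding.*

*Proof* On a closed unit cell, $G_{+1}$ depends on $\omega$ only through one function $a_{4j}$ on one interval $[4i,4i+4]$. This is determined by the activity of $(i,j)$, $(i+1,j)$ and $(i+2,j)$. The same reasoning applies to $G_{-1}$, and (E1) follows.

Let $(x,z)$ be $\varepsilon$-stationary. We treat $\zeta(z)=1$; the other case is obtained by exchanging rows and columns. Put $s=2\Lambda n\varepsilon\le\eta/(20\Lambda^2)$. By (2), each coordinate $i$ satisfies one of the following:

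- $|\partial_iG_{+1}(\xi)|\le s$;
- $\partial_iG_{+1}(\xi)>0$ and $\xi_i\le s$;
- $\partial_iG_{+1}(\xi)<0$ and $\xi_i\ge4n-s$.

Since $|\partial_2G_{+1}|\ge3\operatorname{dist}(\xi_2,\mathbb Z)$, the coordinate $\xi_2$ is within $s$ of an integer $k$. Thus $|\partial_1G_{+1}(\xi)-a_k'(\xi_1)|\le\Lambda s$. Every $a_k$ increases on $[4n-4,4n]$. It follows that either $|a_k'(\xi_1)|\le2\Lambda s<\eta$, or $a_k'(\xi_1)>0$ and $\xi_1\le s$.

By (12), $\xi$ is within $3\Lambda s$ of a point $w$ of one of three kinds.

1. $w=(0,k)$ with $k\not\equiv0\pmod4$. Then $G_{+1}(w)\ge3$ and $G_{-1}(w)\le1$.
2. $w$ is a row peak. Then $G_{+1}(w)=6$ and $G_{-1}(w)<4$.
3. $w=(4i,4j)$ for a row pit $(i,j)$. Then $G_{+1}(w)-G_{-1}(w)=\eta$, unless the node is also a column pit.

Condition (3) gives $G_{+1}(\xi)\le G_{-1}(\xi)$. Therefore $G_{+1}(w)-G_{-1}(w)\le6\Lambda^2s<\eta$. Only a node that is both a row pit and a column pit remains possible. It is the endpoint of a path of $\omega$, and it is obtained by rounding $\xi/4$. This proves (E2). □

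**Theorem 14** *If $d=2$ and $0<\varepsilon\le\varepsilon_0$, then $R\ge c\,\varepsilon^{-1/2}$.*

*Proof* Take the largest $n$ allowed by Proposition 13, and apply Lemma 12 and Proposition 6. □

## 4 Direct algorithms attaining the bounds

### 4.1 An alternating scheme

The following procedure is a version of the separator search of [16]. It minimizes a function $\varphi$ on $Z$ locally, using a fixed elimination tree with $\tau$ levels. At each vertex with children, one child with a largest subtree is designated *heavy*.

> **Discrete search**
>
> **Data.** A starting point $b\in Z$ and its value. Let $v$ be the root of the tree.
>
> **Step 1.** Evaluate the first $2m$ vertices on the path of heavy children that starts at $v$, or the whole path if it is shorter. If one of them improves on $b$, replace $b$ by the best one.
>
> **Step 2.** Evaluate the neighbors of $b$. If none improves on $b$, return $b$. Otherwise replace $b$ by the best one.
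>
> **Step 3.** Among the subtrees hanging from the path of Step 1, take the one containing $b$. Let $v$ be its root and go to Step 1.

**Lemma 15** *Discrete search returns a local minimizer no worse than its starting point, after at most $C\tau$ evaluations.*

*Proof* At the start of each round, $b$ is the best evaluated point, it lies in the subtree of $v$, and all proper ancestors of $v$ have been evaluated. A strictly better neighbor found in Step 2 is neither one of these ancestors nor on the path. It therefore lies in a hanging subtree. Step 3 is well defined and preserves these properties.

Each round either increases the depth of $v$ by $2m$ or at least halves its subtree. A round costs at most $4m$ evaluations. The total is at most $2\tau+4m(\log_2K+1)$.

It remains to show that $m\log_2K\le C\tau$. For $m=1$ this follows from the treedepth of a path. Otherwise, let $w=2^{m-1}$ and let $n$ be the largest number of values of an integer variable. If $n<w$, then $m\log_2K\le m^3$, and (4) applies.

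If $n\ge w$, then $Z$ contains a grid with $w$ rows and $n$ columns, because the $(m-1)$-cube has a Hamiltonian path. After at most $w-1$ deletions, all untouched rows and columns lie in one component. This component contains $\lfloor n/w\rfloor$ consecutive untouched columns. Repeated use of the recursive definition gives $\tau\ge(w-1)\lfloor\log_wn\rfloor$. Hence

$$m\log_2K\le m^2\log_2n\le\frac{2m^3}{w-1}\,\tau\le C\tau.\qquad\square$$

**Theorem 16** *If $d=0$, then $D_0\le C\tau$. If $d\ge1$ and $0<\varepsilon\le1$, then $D_1\le C\tau\varepsilon^{-2}$ and $D_0\le C(\tau+d)\varepsilon^{-2}$.*

*Proof* The first claim is Lemma 15. For the others, start at $(0,z^0)$ and repeat the following iteration.

Update $z$ by Discrete search on $f(x,\cdot)$. Obtain $\tilde g$ with $\|\tilde g-\nabla f(x,z)\|\le\varepsilon/8$, either from the oracle or from $d$ feasible finite differences of step $\varepsilon/(4\sqrt d)$. Let $p=P_X(x-\tilde g)-x$. If $\|p\|\le\varepsilon/2$, then (2) and (3) hold, and we stop. Otherwise move to $x+p$, where

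$$f(x+p,z)\le f(x,z)-\tfrac12\|p\|^2+\tfrac\varepsilon8\|p\|\le f(x,z)-\varepsilon^2/16.$$

There are at most $16\varepsilon^{-2}+1$ iterations. □

### 4.2 A scheme for two continuous variables

We apply the trapping method of Hollender and Zampetakis [13], which refines [4], to $\phi(x)=\min_zf(x,z)$. Since $\phi$ is not smooth, we include the analysis.

> **Algorithm Trap**
>
> **Data.** $X_0=X$, $x_0=0$, $e_0=0$. Let $r_k$ denote the longer side of the rectangle $X_k$.
>
> **Step 1.** If $r_k\le\varepsilon/2$, return $x_k$ and a minimizer $z$ of $f(x_k,\cdot)$.
>
> **Step 2.** Set $\eta_k=\varepsilon\sqrt{r_k}/32$ and $s_k=\sqrt{\eta_kr_k/6}$. Divide $X_k$ into thirds by two segments perpendicular to its longer side. Sample $\phi$ on them, endpoints included, with spacing at most $s_k$.
>
> **Step 3.** Let $x_{k+1}$ minimize $\phi$ among $x_k$ and the samples $y$ with $\phi(y)\le\phi(x_k)-e_k\|y-x_k\|$.
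>
> **Step 4.** Obtain $X_{k+1}$ by removing an outer third at distance at least $r_k/6$ from $x_{k+1}$. Set $e_{k+1}=e_k+\eta_k$, increase $k$, and go to Step 1.

**Theorem 17** *If $d=2$ and $0<\varepsilon\le1$, then $D_0\le CK\varepsilon^{-1/2}$.*

*Proof* We have $r_k=2(2/3)^{\lfloor k/2\rfloor}$, so $\sum_k\sqrt{r_k}<16$ and $e_k<\varepsilon/2$. Iteration $k$ uses $O(1+r_k^{1/4}\varepsilon^{-1/2})$ samples, each costing $K$ evaluations. Summing gives the stated cost.

We claim that every point $y$ on the boundary of $X_k$ relative to $X$ satisfies

$$\phi(y)>\phi(x_k)-e_k\|y-x_k\|.\tag{13}$$

For $k=0$ this boundary is empty. Step 3 and the triangle inequality preserve (13) on the old boundary. They also give $\phi(y)\ge\phi(x_{k+1})-e_k\|y-x_{k+1}\|$ at every sample.

Let $y$ lie on the new side, and put $t=\|y-x_{k+1}\|\ge r_k/6$. Write $y$ as a convex combination of two consecutive samples. Each $f(y,z)$ is at least the same combination of the sample values of $\phi$, minus $s_k^2/8$. The same combination of their distances to $x_{k+1}$ is at most $(t^2+s_k^2/4)^{1/2}\le t+s_k^2/(8t)$. Since $e_k<r_k$ and $s_k^2\le\eta_kt$,

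$$\phi(y)\ge\phi(x_{k+1})-e_kt-\frac{s_k^2}8\Big(1+\frac{6e_k}{r_k}\Big)>\phi(x_{k+1})-e_{k+1}t.$$

This proves the claim.

The output satisfies (3). Let $p=P_X(x_k-\nabla f(x_k,z))-x_k$, and suppose that $\|p\|>\varepsilon$. For $t\in[0,1]$ we have

$$\phi(x_k+tp)\le\phi(x_k)-\tfrac t2\|p\|^2\le\phi(x_k)-e_k\|tp\|.$$

The rectangle $X_k$ has diameter less than $\varepsilon$, so this segment meets its relative boundary. This contradicts (13), and therefore (2) holds. □

## 5 Conclusions

Theorems 8, 11 and 14, together with Theorems 16 and 17, determine the cost of deterministic continuous reformulations in three cases: no continuous variables, sufficiently many with a first order oracle, and two with a fixed integer box. In each case a direct search has the same worst-case order. This supports the choice, made in [15], of treating the integer variables directly.

The lower bounds concern the worst first order point that a solver may return. They do not cover solvers that guarantee local minimality or second order conditions. The factor $\tau$ also relies on imposing (3) exactly, as in [15].

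The cost of randomized reformulations is not determined here, and neither is the sharp dependence on $\varepsilon$ for a fixed number $d\ge3$ of continuous variables.
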